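\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pol}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf Sharp Rate Bounds for Output Synchronization with a Common Observer Gain via Two-Variable Pole Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

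\begin{document}
\maketitle

\begin{abstract}
We study how fast a network can synchronize to a discrete-time exosystem when the followers exchange only estimates of its output and share one observer gain $H$, as in the data-driven scheme of Fattore and Valcher. The exosystem $(R,S)$ is observable, with $n$ simple eigenvalues on the unit circle and $p$ independent outputs. The normalized follower Laplacian has its spectrum within distance $r<1$ of $1$.

On directed graphs, the worst-case convergence factor is at least $r^{p/n}$, even for dynamic gains. This is the infimum over static gains for almost every $R$, and it is attained for every $R$ with at most $p$ additional states. On undirected graphs, no static gain does better than $T_p(1/r)^{-1/n}$, where $T_p$ is the Chebyshev polynomial. Under a regularity condition, which holds for almost every $R$ if $S$ has a real eigenvalue, this bound is attained if and only if $\tr S=\dots=\tr S^{p-1}=0$.

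The main tool is a pole placement theorem. Under the same condition, $\det(zI-S+\lambda HR)$ can be made equal to any polynomial in $(z,\lambda)$ with the right degrees and the right value at $\lambda=0$. For complex gains and $p\neq2$, this theorem does not need the regularity condition.
\end{abstract}

\section{Introduction}

Since the work of Su and Huang \cite{SH}, distributed observers have been a standard way to make heterogeneous agents track a common reference. Each agent rebuilds the exosystem state from the messages of its neighbors, and feeds this estimate to a local regulator. In continuous time, a large coupling gain makes the estimates converge quickly. In discrete time, large gains destabilize the network, and the observer may become the slowest part of the loop.

Data-driven schemes inherit this difficulty. In \cite{Jiao} the agents exchange estimates of the whole exosystem state. In \cite{FV}, Fattore and Valcher let the followers exchange only estimates of the $p$ exosystem outputs, and derive necessary and sufficient solvability conditions in terms of data. Their existence proof for the common gain $H$ compresses the output to a scalar and produces a gain of rank one. They do not investigate the speed of convergence.

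The underlying problem is to make $S-\lambda HR$ contract for all the eigenvalues $\lambda$ of a Laplacian block at once. In the single-input case, the dual stabilization problem on undirected graphs was solved by You and Xie \cite{YX}; see also \cite{GML}. After scaling, their result gives the convergence factor $r^{1/n}$ for $p=1$. The same factor appears in \cite{DYC} for integrator chains.

With several channels, \cite{LDC} obtains the open unit disk as consensus region for neutrally stable agents, and \cite{HYLX} derives sufficient conditions from Riccati designs. More recently, \cite{GS} gives LMI conditions for agent-dependent internal model controllers, and \cite{FVGY} gives exact conditions for state-exchanging observers with one scalar coupling gain per Jordan miniblock. Chebyshev acceleration of consensus is well known \cite{MMS}, but it relies on memory or time-varying weights. We are not aware of a published formula for the best rate of a common constant gain when $1<p<n$.

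We keep the assumptions of \cite{FV}, so the edge weights are given and all followers use the same gain. Our contributions are as follows.
\\
- We prove that, for \emph{regular} pairs $(R,S)$, the polynomial $\det(zI-S+\lambda HR)$ can be assigned freely within its obvious constraints (Theorem \ref{th.place}). Regularity holds for almost every $R$ if $S$ has a real eigenvalue or $p\equiv0,1\pmod 4$. For complex gains and $p\ne2$, it is not needed.
\\
- On directed graphs, the worst-case factor is at least $r^{p/n}$, even for dynamic gains. This bound is the static optimum for almost every $R$ and for all regular pairs. It is attained for every $R$ with at most $p$ additional states (Theorems \ref{th.lower} and \ref{th.dir}).
\\
- On undirected graphs, the worst-case factor of a static gain is at least $T_p(1/r)^{-1/n}$. For regular pairs, we determine exactly when this bound is attained (Theorem \ref{th.undir}). When it is, the decay exponent as $r\to1$ is $p^2$ times the best one of a rank-one gain. It is also at least $p$ times the best one that a common quadratic Lyapunov function can certify.

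For $p=1$, Theorem \ref{th.place} is ordinary pole placement. For $p=n$, it gives a determinantal representation of a plane curve, a classical subject \cite{Dixon,Beauville}. To treat the intermediate values, with $R$ prescribed, we combine two known ideas. One is the Hilbert--Burch matrix of a set of points in the plane. The other is linearization at a degenerate gain, as in \cite{Wang} and in the nilpotent-Jacobian method of \cite{Drew}.

\smallskip
{\bf Notation.} For integers $h\le k$, we write $[h,k]=\{h,\dots,k\}$. The spectrum, spectral radius and adjugate of a matrix $M$ are $\sigma(M)$, $\rho(M)$ and $\adj M$. The complexification of a real subspace $V$ is $V_\C$. The space of polynomials in $(z,\lambda)$ of total degree at most $k$ is $\Pol_k$, with $\Pol_{-1}=\{0\}$.

$T_p$ is the Chebyshev polynomial of the first kind of degree $p$. We use \emph{Chebyshev's inequality} \cite{Rivlin}: if a real polynomial $g$ of degree at most $p$ satisfies $|g(x)|\le1$ for $-1\le x\le1$, then $|g(x)|\le T_p(x)$ for each $x>1$, with equality only if $g=\pm T_p$. We also use the identity
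\begin{equation}\label{eq.id}
|z-a^2\mu|^2-a^2|z-\mu|^2=(1-a^2)(|z|^2-a^2),
\end{equation}
valid for $z\in\C$, $|\mu|=1$ and $0<a<1$.

\section{Fastest Output Synchronization: Problem Statement}

The reference is generated by
\[
x_0(t+1)=Sx_0(t),\qquad y_0(t)=Rx_0(t),
\]
with $S\in\R^{n\times n}$ and $R\in\R^{p\times n}$.

\begin{assumption}\label{ass.exo}
$S$ has $n$ distinct eigenvalues of modulus one, $(R,S)$ is observable, and $\rank R=p$.
\end{assumption}

The first two requirements are those of \cite{FV}. The third is not restrictive, because only the product $HR$ will matter. Assumption \ref{ass.exo} is in force everywhere except in Section \ref{sec.place} and Lemma \ref{lem.square}. We write
\[
\psi(z)\doteq\det(zI-S)=z^n+\psi_1z^{n-1}+\dots+\psi_n .
\]

The agents communicate over a digraph with weights $a_{ij}\ge0$ and in-degrees $d_i$, in which every follower is reachable from a leader. A leader $j$ transmits $\hat y_j=y_0$. A follower $i$ transmits $\hat y_i=Rz_i$, where
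\begin{equation}\label{eq.obs}
z_i(t+1)=Sz_i(t)+\frac{H}{1+d_i}\sum_j a_{ij}\big(\hat y_j(t)-\hat y_i(t)\big).
\end{equation}
Let $\mathcal L_{ff}$ and $\mathcal D_f$ be the follower blocks of the Laplacian and of the in-degree matrix, and set $\mathcal M\doteq(I+\mathcal D_f)^{-1}\mathcal L_{ff}$. The errors $z_i-x_0$ evolve with the matrix $I\otimes S-\mathcal M\otimes HR$. Their convergence factor is therefore
\[
\max_{\lambda\in\sigma(\mathcal M)}\rho(S-\lambda HR).
\]
Every graph of this kind has $\rho(I-\mathcal M)<1$ \cite[Lemma 11]{FV}. We fix $0<r<1$ and consider all graphs with $\rho(I-\mathcal M)\le r$. We call a graph \emph{undirected} if $\mathcal L_{ff}$ is symmetric, in which case $\sigma(\mathcal M)$ is real.

To see which eigenvalues occur, place $N\ge2$ followers on a directed cycle with weight $a>0$, and give each of them an edge of weight $b>0$ from a leader. The eigenvalues of $I-\mathcal M$ are
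\[
s\,\frac{1+a\omega}{1+a},\qquad \omega^N=1,\qquad s\doteq\frac{1+a}{1+a+b}.
\]
As $N$, $a$ and $s\in(0,r]$ vary, these numbers are dense in the disk of radius $r$. For $N=2$ the graph is undirected, and they are dense in the real diameter of that disk. By continuity, the worst-case factors over directed and undirected graphs are
\begin{align*}
\gamma_D(H)&=\max_{\lambda\in\C,\ |1-\lambda|\le r}\rho(S-\lambda HR),\\
\gamma_U(H)&=\max_{\lambda\in\R,\ |1-\lambda|\le r}\rho(S-\lambda HR).
\end{align*}

\begin{problem}\label{pb}
Determine $\gamma_D^\star\doteq\inf_H\gamma_D(H)$ and $\gamma_U^\star\doteq\inf_H\gamma_U(H)$, where $H$ ranges over $\R^{n\times p}$.
\end{problem}

We also consider \emph{extended observers}. These are obtained by replacing $(S,R,H)$ in \eqref{eq.obs} with real matrices
\[
\tilde S=\begin{bmatrix}S&*\\0&*\end{bmatrix}\in\R^{\tilde n\times\tilde n},\quad
\tilde R=\begin{bmatrix}R&*\end{bmatrix},\quad \tilde H\in\R^{\tilde n\times p},
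\]
common to all followers. The messages still have $p$ entries, the state $z_i$ estimates $\col(x_0,0)$, and $\gamma_D$ is defined as before. This class covers the replacement of $H$ by any proper rational filter.

\section{Lower Bounds}

Both bounds below exploit the fact that the characteristic polynomial of $S-\lambda HR$ has degree at most $p$ in $\lambda$.

\begin{theorem}\label{th.lower}
Under Assumption \ref{ass.exo}:
\begin{itemize}
\item[i)] every extended observer, and in particular every static gain, has $\gamma_D\ge r^{p/n}$;
\item[ii)] every static gain has $\gamma_U(H)\ge T_p(1/r)^{-1/n}$.
\end{itemize}
\end{theorem}

\begin{proof}
i) The polynomial $f(z,w)\doteq\det(zI-\tilde S+(1-w)\tilde H\tilde R)$ is monic of degree $\tilde n$ in $z$, and has degree at most $p$ in $w$. Take $\gamma>\gamma_D$ and $|z|=\gamma$. Every zero $w_0$ of $f(z,\cdot)$ has $|w_0|>r$, so $|w_0-r^2|\ge r|w_0-1|$ by \eqref{eq.id}. Hence
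\[
r^p|f(z,1)|\le|f(z,r^2)|,\qquad |z|=\gamma .
\]
We take geometric means over this circle. By Jensen's formula, the geometric mean of $|z-\zeta|$ is $\max\{\gamma,|\zeta|\}$. Now $f(\cdot,1)$ has at least $n$ zeros of modulus one, while all zeros of $f(\cdot,r^2)$ have modulus less than $\gamma$. We obtain $r^p\gamma^{\tilde n-n}\le\gamma^{\tilde n}$, that is, $\gamma\ge r^{p/n}$.

ii) The real polynomial $g(x)\doteq\det(S-(1-rx)HR)$ has degree at most $p$, and $|g(x)|\le\gamma_U(H)^n$ for $-1\le x\le1$. Since $|g(1/r)|=|\det S|=1$, Chebyshev's inequality gives $1\le\gamma_U(H)^nT_p(1/r)$.
\end{proof}

\begin{remark}\label{rem.rank}
The proof works with $\rank(HR)$ in place of $p$. Hence the rank-one gains of \cite[Lemma 12]{FV} have $\gamma_D\ge\gamma_U\ge r^{1/n}$, however many outputs are exchanged.
\end{remark}

Riccati and LMI designs usually certify a rate through one quadratic Lyapunov function, valid for all $\lambda$. Such certificates obey a stronger bound.

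\begin{proposition}\label{prop.lyap}
Suppose that $\|S-\lambda HR\|\le\gamma$ for $\lambda=1\pm r$, in the norm induced by some inner product. Then
\[
\gamma\ge r^{\dim RV/\dim V}
\]
for every nonzero $S$-invariant subspace $V$. In particular, $\gamma\ge r^{p/n}$.
\end{proposition}

\begin{proof}
From
\[
S=\tfrac{1+r}{2r}\big(S-(1-r)HR\big)-\tfrac{1-r}{2r}\big(S-(1+r)HR\big)
\]
we get $\|S\|\le\gamma/r$. Moreover, $\|Sx\|\le\gamma\|x\|$ on $V\cap\ker R$, so at most $\dim RV$ singular values of $S|_V$ exceed $\gamma$. The product of all these singular values is $1$, whence $1\le\gamma^{\dim V}r^{-\dim RV}$.
\end{proof}

\section{Pole Placement in Two Variables}\label{sec.place}

In this section, $\F$ is $\R$ or $\C$. The pair $(R,S)$ is observable over $\F$, with $\rank R=p$, and $S$ has $n$ distinct eigenvalues of any modulus. Define
\begin{align*}
\chi_H(z,\lambda)&\doteq\det(zI-S+\lambda HR),\\
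\mathcal Q&\doteq\{g\in\Pol_{n-1}:\ \deg_\lambda g\le p-1\},
\end{align*}
with coefficients in $\F$. Every $\chi_H$ lies in the affine space $\psi+\lambda\mathcal Q$, whose elements we call \emph{admissible}. Our aim is the converse. Over $\R$, it needs a further hypothesis.

\begin{definition}\label{def.reg}
A real pair $(R,S)$ is \emph{regular} if $R$ is injective on some real $S$-invariant subspace $V$ with $\dim V\not\equiv2\pmod4$, and either
\begin{itemize}
\item[a)] $\dim V=p$; or
\item[b)] $\dim V=p-1$, and $Rv\notin RV_\C$ for every eigenvector $v\notin V_\C$ of $S$.
\end{itemize}
The pair is in \emph{general position} if any $p$ of the vectors $Rv_1,\dots,Rv_n$ are linearly independent, where $v_1,\dots,v_n$ is a complex eigenbasis of $S$.
\end{definition}

\begin{remark}\label{rem.generic}
For a fixed $S$, almost every $R$ gives a pair in general position. Indeed, the relevant minors are polynomials in $R$. For $R=\col(c,cS,\dots,cS^{p-1})$, with $c$ a row and $(c,S)$ observable, they are nonzero multiples of Vandermonde determinants.

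A pair in general position is regular if $S$ has a real eigenvalue: take for $\dim V$ the odd number in $\{p-1,p\}$. It is also regular if $p\equiv0,1\pmod 4$: take the multiple of $4$.
\end{remark}

\begin{theorem}\label{th.place}
Let $(R,S)$ be observable over $\F$, with $\rank R=p$ and with the eigenvalues of $S$ distinct. Suppose that either
\begin{itemize}
\item[i)] $\F=\R$ and $(R,S)$ is regular; or
\item[ii)] $\sigma(S)\subset\F$ and $p\ne2$.
\end{itemize}
Then every admissible polynomial equals $\chi_H$ for some $H\in\F^{n\times p}$.
\end{theorem}

\begin{proof}
For $p=1$ this is the usual pole placement theorem, so let $p\ge2$.

\emph{Step 1: reduction to one gain.} It suffices to find $H_0$ such that $\chi_{H_0}=\psi$ and the differential of $H\mapsto\chi_H$ at $H_0$ maps onto $\lambda\mathcal Q$. Indeed, all admissible polynomials near $\psi$ are then attained. If $q$ is any admissible polynomial, then $q(z,\epsilon\lambda)$ is one of these for small $\epsilon>0$, say $q(z,\epsilon\lambda)=\chi_H(z,\lambda)$. It follows that $q=\chi_{H/\epsilon}$.

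\emph{Step 2: choice of $H_0$.} In case i), take $V$ from Definition \ref{def.reg}. In case ii), let $V$ be spanned by $p$ eigenvectors with independent images under $R$, and treat it as type a). Set $m\doteq\dim V$. Let $J$ be a basis matrix of $V$, with $SJ=JS_1$. The matrix $B\doteq RJ$ has full column rank. Factor $\psi=\varphi\eta$, where $\varphi(z)\doteq\det(zI-S_1)$.

Apply Lemma \ref{lem.square} in the Appendix to $S_1$, to obtain a matrix $Z$ and a vector $u$. Choose $K\in\F^{m\times p}$ with
\[
KB=Z,\qquad\rank K=p-1 .
\]
For type a), this means $K=ZB^{-1}$. For type b), we define $K$ on $\im B$ by $KB=Z$, and let it map one vector outside $\im B$ to a vector outside $\im Z$. Put $H_0\doteq JK$ and
\[
G(z)\doteq R(zI-S)^{-1}H_0=B(zI-S_1)^{-1}K .
\]
For all $H$ and all $K'\in\F^{m\times p}$, we have
\begin{align}
\chi_H&=\psi(z)\det\big(I_p+\lambda R(zI-S)^{-1}H\big),\label{eq.ret}\\
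\chi_{JK'}&=\eta(z)\det(zI-S_1+\lambda K'B).\label{eq.sub}
\end{align}
By \eqref{eq.sub} and Lemma \ref{lem.square}.1, $\chi_{H_0}=\psi$. By \eqref{eq.ret}, $\det(I+\lambda G(z))\equiv1$. Therefore $G(\mu)$ is nilpotent of rank $p-1$ at each zero $\mu$ of $\eta$.

Let $v_\mu$ be an eigenvector of $S$ for such a zero. We claim that we may assume
\begin{equation}\label{eq.cyc}
Rv_\mu\notin\im G(\mu)\quad\text{whenever }\eta(\mu)=0 .
\end{equation}
For type b), $\im G(\mu)=RV_\C$, so \eqref{eq.cyc} is the hypothesis. For type a), \eqref{eq.cyc} says that $u^\top$ annihilates none of the vectors $(\mu I-S_1)B^{-1}Rv_\mu$. These vectors are nonzero, by observability of $(R,S)$. The conclusions of Lemma \ref{lem.square} persist if $(Z,u^\top)$ is replaced by $(X^{-1}ZX,u^\top X)$, where $X$ is an invertible polynomial in $S_1$. Since $(u^\top,S_1)$ is observable, the rows $u^\top X$ are dense in $\F^{1\times m}$. A suitable $X$ thus gives \eqref{eq.cyc}.

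The matrix $G(\mu)$ has a single Jordan block. Hence \eqref{eq.cyc} implies that the vectors
\begin{equation}\label{eq.basis}
G(\mu)^kRv_\mu,\qquad k\in[0,p-1],
\end{equation}
form a basis of $\C^p$.

\emph{Step 3: the differential.} Surjectivity of a real linear map can be checked after complexification, so we work over $\C$. Write the image of the differential as $\lambda\mathcal I$, with $\mathcal I\subseteq\mathcal Q$.

The product $K'B$ in \eqref{eq.sub} is an arbitrary $m\times m$ matrix. Jacobi's formula and Lemma \ref{lem.square}.2 therefore give
\begin{equation}\label{eq.first}
\eta(z)\,\Pol_{m-1}\subseteq\mathcal I .
\end{equation}
Next, differentiate \eqref{eq.ret} in the direction $v_\mu h^\top$, with $h\in\C^p$. This shows that $\mathcal I$ contains
\[
g_{\mu,h}(z,\lambda)=\frac{\psi(z)}{z-\mu}\sum_{k=0}^{p-1}(-\lambda)^k\,h^\top G(z)^kRv_\mu .
\]
Since $G$ has no pole at the zeros of $\eta$, the polynomial $g_{\mu,h}$ vanishes on the line $z=\mu'$ for every other zero $\mu'$ of $\eta$. On the line $z=\mu$, it can be made equal to any polynomial in $\lambda$ of degree at most $p-1$, because \eqref{eq.basis} is a basis and $\psi'(\mu)\ne0$.

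Given $g\in\mathcal Q$, we can thus choose vectors $h_\mu$ so that $g-\sum_\mu g_{\mu,h_\mu}$ vanishes on all these lines. This difference is divisible by $\eta$, and the quotient has degree at most $(n-1)-(n-m)=m-1$. By \eqref{eq.first}, $g\in\mathcal I$.
\end{proof}

\begin{remark}
Some hypothesis is necessary over $\R$. Let $S$ be the planar rotation by $\pi/2$, and let $R=I_2$. For real $H$ and real $x\ne0$, the vectors $x,Sx,Hx$ are dependent. Hence $\det(zI-sS+\lambda H)$ vanishes at some real $(z,s,\lambda)\neq0$. The admissible polynomial $z^2+1+\lambda^2$ is therefore not attained.
\end{remark}

\section{Problem Solution}

For regular pairs, Theorem \ref{th.place} reduces Problem \ref{pb} to the choice of an admissible polynomial. This choice involves $S$ and $p$, but no other information about $R$.

We will use the following \emph{compactness property}. Suppose that $\gamma_D(H_k)\to\gamma$, or that $\gamma_U(H_k)\to\gamma$. The coefficients of $\chi_{H_k}$ with respect to $z$ are polynomials in $\lambda$ of degree at most $p$, uniformly bounded on the disk or on the interval. So a subsequence of $\chi_{H_k}$ converges to an admissible $q$. For every $\lambda$ in that disk or interval, all zeros of $q(\cdot,\lambda)$ lie in $|z|\le\gamma$.

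\subsection{Directed Graphs}

\begin{theorem}\label{th.dir}
Under Assumption \ref{ass.exo}:
\begin{itemize}
\item[i)] if $(R,S)$ is in general position, then $\gamma_D^\star=r^{p/n}$;
\item[ii)] if $(R,S)$ is regular, then $\gamma_D^\star=r^{p/n}$, and some real static gain attains this value;
\item[iii)] for every $(R,S)$, some extended observer of order at most $n+p$ has $\gamma_D=r^{p/n}$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are given by Theorem \ref{th.lower}. Part i) then follows from Lemma \ref{lem.ric} in the Appendix.

ii) By Remark \ref{rem.generic}, there is $R'\in\R^{p\times n}$ with $(R',S)$ in general position. Part i) and compactness give an admissible $q^\star$ whose zeros satisfy $|z|\le r^{p/n}$ whenever $|1-\lambda|\le r$. The pairs $(R',S)$ and $(R,S)$ have the same admissible polynomials, so Theorem \ref{th.place} realizes $q^\star$ for $(R,S)$.

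iii) Let $m$ be the odd number in $\{p-1,p\}$. Let $S_1\in\R^{m\times m}$ be diagonal, with distinct diagonal entries in $(0,r^{p/n})$, and let $B\in\R^{p\times m}$ have full column rank. If $m=p-1$, choose the hyperplane $\im B$ so that its complexification contains none of the nonzero vectors $Rv_1,\dots,Rv_n$. The pair $\tilde R=[\,R\ \ B\,]$, $\tilde S=\diag(S,S_1)$ is observable and regular, and $\tilde S$ has distinct eigenvalues. By Theorem \ref{th.place}, it can be assigned the polynomial $\det(zI-S_1)\,q^\star(z,\lambda)$.
\end{proof}

\begin{remark}
Part ii) cannot be obtained from a common quadratic Lyapunov function. Let $p$ be even, and let $S=\diag(S_2,S_1)$ and $R=\diag(c,I_{p-1})$, where $c$ is a row and $S_1$ has size $p-1$. This pair is regular, so its optimal factor is $r^{p/n}$. By Proposition \ref{prop.lyap}, no factor below $r^{1/(n-p+1)}$ can be certified. The ratio of the two exponents tends to $p$ as $n\to\infty$.
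\end{remark}

\subsection{Undirected Graphs}

Here the answer depends on how the eigenvalues of $S$ are spread over the circle.

\begin{theorem}\label{th.undir}
Under Assumption \ref{ass.exo}, set $\gamma\doteq T_p(1/r)^{-1/n}$. If $\gamma_U^\star=\gamma$, then
\begin{equation}\label{eq.tr}
\tr S^k=0\qquad\text{for }1\le k\le p-1 .
\end{equation}
Conversely, if \eqref{eq.tr} holds and $(R,S)$ is regular, then $\gamma_U^\star=\gamma$, and some real static gain attains this value.
\end{theorem}

\begin{proof}
Note that $0<\gamma<1$. By Newton's identities, \eqref{eq.tr} is equivalent to $\psi_1=\dots=\psi_{p-1}=0$.

\emph{Sufficiency.} Set $\theta\doteq\gamma^n$ and
\[
\hat\psi(z)\doteq\prod_{\mu\in\sigma(S)}(z-\gamma^2\mu),\qquad
w(\lambda)\doteq\theta\,T_p\Big(\frac{1-\lambda}{r}\Big),
\]
and define
\[
q(z,\lambda)\doteq\hat\psi(z)+\frac{w(\lambda)-\theta^2}{1-\theta^2}\big(\psi(z)-\hat\psi(z)\big).
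\]
We have $w(0)=1$, and \eqref{eq.tr} gives $\deg(\psi-\hat\psi)\le n-p$. Thus $q$ is admissible, and $q=\chi_H$ for some real $H$ by Theorem \ref{th.place}.

Let $\lambda$ be real with $|1-\lambda|\le r$, so that $|w|\le\theta$, and let $|z|>\gamma$. By \eqref{eq.id},
\[
|w-\theta^2|\le\theta|1-w|,\qquad\theta|\psi(z)|<|\hat\psi(z)| .
\]
Hence $(1-\theta^2)q=(1-w)\hat\psi+(w-\theta^2)\psi$ does not vanish at $(z,\lambda)$. This proves $\gamma_U(H)\le\gamma$, and Theorem \ref{th.lower} gives equality.

\emph{Necessity.} Let $q$ be given by the compactness property, and write
\[
f_x(\zeta)\doteq\gamma^{-n}q(\gamma\zeta,1-rx)=\sum_{k=0}^nc_k(x)\zeta^{n-k}.
\]
Then $c_0=1$, $\deg c_k\le\min\{k,p\}$ and $c_k(1/r)=\gamma^{-k}\psi_k$. For $-1\le x\le1$, the zeros of $f_x$ lie in the closed unit disk, so $|c_n(x)|\le1$. Since $|c_n(1/r)|=T_p(1/r)$, the equality case of Chebyshev's inequality gives $c_n=\pm T_p$.

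We now apply one step of the Schur--Cohn recursion. Let $-1\le x\le 1$ with $|c_n(x)|<1$, and put $f_x^*(\zeta)\doteq\zeta^nf_x(1/\zeta)$. For $|\zeta|>1$, we have $|f_x^*(\zeta)|\le|f_x(\zeta)|$ and $f_x(\zeta)\ne0$. So $f_x-c_nf_x^*$ has all its zeros in the closed unit disk. Its leading coefficient is $1-c_n^2$, and hence its coefficients satisfy
\[
|c_{n-k}(x)-c_n(x)c_k(x)|\le2^n\big(1-T_p(x)^2\big).
\]
By continuity, this holds for all $-1\le x\le1$. All $2p$ zeros of $1-T_p^2$, counted with multiplicity, lie in this interval. Therefore $1-T_p^2$ divides $c_{n-k}-c_nc_k$.

For $1\le k<p$, the latter polynomial has degree less than $2p$, so it is zero. Evaluating it at $x=1/r$ gives $\gamma^{2k}|\psi_{n-k}|=|\psi_k|$. On the other hand, $|\psi_{n-k}|=|\psi_k|$, because the zeros of $\psi$ have modulus one. Since $\gamma<1$, we conclude that $\psi_k=0$.
\end{proof}

Condition \eqref{eq.tr} holds for every $p\le n$ when $\psi(z)=z^n-1$, the standard model of $n$-periodic references. This model has the eigenvalue $1$, so $\gamma_U^\star=T_p(1/r)^{-1/n}$ for almost every $R$. As $r\to1$,
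\[
-\ln\gamma_U^\star\sim\frac{p^2}{n}(1-r).
\]
The corresponding constant is at most $1/n$ for rank-one gains (Remark \ref{rem.rank}), and at most $p/n$ for common quadratic certificates (Proposition \ref{prop.lyap}). It equals $1$ when the whole state is exchanged and the gain is $S$. So, for these exosystems and $r$ close to $1$, messages with $p>\sqrt n$ entries already outperform that standard design.

\subsection{Data-Driven Solution}

We return to the full controller of \cite{FV}. Each leader runs a Luenberger observer with gain $L$, and agent $i$ applies $u_i=K_i(x_i-\Pi_iz_i)+\Gamma_iz_i$. Its state and input matrices $(A_i,B_i)$ are unknown.

Let $X_i^-$ and $X_i^+$ be the matrices of recorded states and of their successors, and let $Y_0^-$ collect the recorded exosystem outputs. Put $\Psi_i\doteq\col(X_i^-,Y_0^-)$ for a leader and $\Psi_i\doteq X_i^-$ for a follower. Define
\[
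\hat A_i\doteq X_i^+\Psi_i^\dagger\begin{bmatrix}I\\0\end{bmatrix},\qquad
\hat B_i\doteq X_i^+(I-\Psi_i^\dagger\Psi_i),
\]
where $\dagger$ is the Moore--Penrose inverse and the zero block is absent for followers.

Assume that the data meet the solvability conditions of \cite[Theorem 9]{FV}. These include a rank condition on $\Psi_i$. Under that condition, some $K_i$ stabilizes all models compatible with the data if and only if $(\hat A_i,\hat B_i)$ is stabilizable \cite[Propositions 3, 4 and 7]{FV}. Let $\gamma_0$ be the largest modulus of an unreachable eigenvalue of any of these pairs, with $\gamma_0=0$ if there is none.

\begin{proposition}
For such data, consider the closed-loop spectral radius with $x_0\equiv0$, in the worst case over compatible models and over the graph class. Its infimum over $L$, $H$ and the $K_i$ is $\max\{\gamma_0,\gamma_D^\star\}$ for directed graphs, and $\max\{\gamma_0,\gamma_U^\star\}$ for undirected graphs.
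\end{proposition}

\begin{proof}
The closed-loop matrix is block triangular. Its diagonal blocks are $S+LR$, $A_i+B_iK_i$ and $I\otimes S-\mathcal M\otimes HR$, and they depend on separate parameters. The first can be made nilpotent. A gain $K_i$ gives $\rho(A_i+B_iK_i)<\gamma$ for all compatible models exactly when it stabilizes all models compatible with the data in which $X_i^+$ is replaced by $X_i^+/\gamma$. Such gains exist for all $i$ if and only if every pair $(\hat A_i/\gamma,\hat B_i/\gamma)$ is stabilizable, that is, $\gamma>\gamma_0$.
\end{proof}

\begin{example}
Let one output be a sinusoid of period $3$, and let the other be constant:
\[
S=\begin{bmatrix}-1&1&0\\-1&0&0\\0&0&1\end{bmatrix},\qquad
R=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix}.
\]
This pair is regular of type b), but it is not in general position. For the gain
\[
H_\alpha=\frac13\begin{bmatrix}-2\alpha&-4\alpha\\-4\alpha&9-8\alpha\\ \alpha&2\alpha\end{bmatrix},
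\]
direct expansion gives $\chi_{H_\alpha}=z^3-1+\alpha(2\lambda-\lambda^2)$. The choice $\alpha=1$ is optimal on directed graphs, and $\alpha=2/(2-r^2)$ is optimal on undirected graphs. For $r=0.9$, the factors are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Design & Factor & Value\\
\hline
Any rank-one gain & $\ge r^{1/3}$ & $0.965$\\
Any quadratic certificate & $\ge r^{1/2}$ & $0.949$\\
Optimal, directed & $r^{2/3}$ & $0.932$\\
Optimal, undirected & $\big(\frac{r^2}{2-r^2}\big)^{1/3}$ & $0.880$\\
\hline
\end{tabular}
\end{center}
\end{example}

\section{Conclusions}

With a common gain, the observer of \cite{FV} cannot have a worst-case factor below $r^{p/n}$ on directed graphs, or below $T_p(1/r)^{-1/n}$ on undirected graphs. The first bound is the optimum for almost every output matrix and for all regular pairs. For regular pairs, the second is the optimum exactly when \eqref{eq.tr} holds.

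Two questions remain open. For pairs that are neither regular nor in general position, we reach $r^{p/n}$ only with additional states, and we do not know whether a real static gain always suffices. We also have not determined $\gamma_U^\star$ when \eqref{eq.tr} fails or the pair is not regular.

\appendix

\begin{lemma}\label{lem.square}
Let $S_1\in\F^{m\times m}$ have distinct eigenvalues $\mu_1,\dots,\mu_m$ and characteristic polynomial $\varphi$, where $m\ge1$ and $m\neq2$. If $\F=\R$ and some $\mu_j$ is not real, assume also that $m\not\equiv2\pmod4$. Then there are $Z\in\F^{m\times m}$ and $u\in\F^m$ such that:
\begin{enumerate}
\item $\det(zI-S_1+\lambda Z)=\varphi(z)$;
\item the entries of $\adj(zI-S_1+\lambda Z)$ span $\Pol_{m-1}$;
\item $\rank Z=m-1$, $u^\top Z=0$, and $(u^\top,S_1)$ is observable.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$, take $Z=0$ and $u=1$. Let $m\ge3$. We call a finite subset of $\C^2$ \emph{unisolvent} for a space of polynomials if evaluation on the subset is a bijection on that space.

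\emph{Step 1: interpolation points.} We construct a set $\Xi$ of $\binom m2$ points on the lines $z=\mu_j$ such that:
\begin{itemize}
\item[(A)] $\Xi$ is unisolvent for $\Pol_{m-2}$;
\item[(B)] for each $j$, the set $\Xi\cup\{(\mu_j,0)\}$ is unisolvent for $\Pol_{m-2}+\C z^{m-1}$;
\item[(C)] if $\F=\R$, then $\Xi$ is closed under conjugation.
\end{itemize}
Consider sets $I_1,\dots,I_{m-1}\subset[1,m]$ with $|I_k|=k$, where $I_{m-k}$ is the complement of $I_k$ for $k\ne m/2$. If $m$ is even, fix $I_{m/2}$ once and for all. For $\F=\R$, choose it so that the corresponding eigenvalues are closed under conjugation, which the hypothesis on $m$ permits. An index $j$ then belongs to exactly $\nu_j$ of the sets, where $\nu_j=\lfloor(m-1)/2\rfloor$, increased by one if $m$ is even and $j\in I_{m/2}$. This number does not depend on the remaining choices. For $\F=\R$, it is the same for conjugate eigenvalues.

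Place $\nu_j$ points on the line $z=\mu_j$, and regard all their $\lambda$-coordinates $t_s$ as independent variables. Divide the monomials of $\Pol_{m-2}$ into groups $k\in[1,m-1]$, where group $k$ consists of $\lambda^{m-1-k}z^a$ for $a\in[0,k-1]$. Expand the interpolation determinant along these groups by Laplace's rule. Each term assigns $k$ points to group $k$. If point $s$ is assigned to group $k(s)$, the term equals $\pm\prod_st_s^{m-1-k(s)}$ times the product of the Vandermonde determinants of the $z$-coordinates within each group. Different assignments give different monomials. The sets $I_k$ define an assignment with nonzero coefficient. So the determinant for (A) is a nonzero polynomial in the $t_s$.

For (B), add $z^{m-1}$ to group $m-1$. In every nonzero term, the new point $(\mu_j,0)$ is assigned to that group. Choosing $I_1=\{j\}$ gives $j\notin I_{m-1}$, and hence again a term with nonzero coefficient.

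We can therefore choose the $t_s$ so that these $m+1$ determinants are all nonzero. For $\F=\R$, pair the points on conjugate lines. Require paired coordinates to be conjugate, and coordinates on real lines to be real. These conditions define a real form of $\C^{\binom m2}$, on which a nonzero polynomial cannot vanish identically. So (C) can be met as well.

\emph{Step 2: from points to a matrix.} Let $\Xi$ be any set satisfying (A), and let $q\in z^m+\Pol_{m-1}$ vanish on $\Xi$. By (A), the elements of $\Pol_{m-1}$ that vanish on $\Xi$ have a unique basis of the form
\[
\Delta_k\in z^{m-k}\lambda^{k-1}+\Pol_{m-2},\qquad k\in[1,m].
\]
Put $\Delta\doteq\col(\Delta_1,\dots,\Delta_m)$, and let $e_1$ be the first unit vector. Let $Z$ have $-1$ on the subdiagonal and zeros elsewhere. The entries of $(zI+\lambda Z)\Delta-qe_1$ are $z\Delta_1-q$ and $z\Delta_k-\lambda\Delta_{k-1}$, for $k\ge2$. They lie in $\Pol_{m-1}$ and vanish on $\Xi$. Hence there is a unique constant matrix $C$ with
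\begin{equation}\label{eq.HB}
(zI-C+\lambda Z)\Delta=q\,e_1 .
\end{equation}
Multiplying by the adjugate shows that $q$ divides $\det(zI-C+\lambda Z)\,\Delta_k$ for every $k$. The $\Delta_k$ have no nonconstant common factor, since $z^{m-1}$ and $\lambda^{m-1}$ are among their leading forms. So $q$ divides the determinant. Both polynomials have degree $m$ and coefficient $1$ at $z^m$, whence
\begin{equation}\label{eq.det}
\det(zI-C+\lambda Z)=q .
\end{equation}

\emph{Step 3: conclusion.} Apply Step 2 to $q=\varphi$ and to the set of Step 1. If $\F=\R$, then $\Delta$ and $C$ are real, by (C) and uniqueness. By \eqref{eq.det}, $C$ has characteristic polynomial $\varphi$, so it is similar to $S_1$ over $\F$. The statement is invariant under similarity, and we may assume $S_1=C$. Property 1 is then \eqref{eq.det}.

Take $u=e_1$. Clearly $\rank Z=m-1$ and $u^\top Z=0$. By (B), $\Delta_1(\mu_j,0)\ne0$. By \eqref{eq.HB}, $\Delta(\mu_j,0)$ is then an eigenvector of $C$ for $\mu_j$, with nonzero first entry. The PBH test gives property 3.

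Finally, let $g\in\Pol_{m-1}$ and $q_\epsilon\doteq\varphi+\epsilon g$. The zeros of $\varphi$ are simple. By the implicit function theorem, each point $(\mu_j,t)\in\Xi$ thus continues analytically to a zero $(z(\epsilon),t)$ of $q_\epsilon$. For small $\epsilon$, the moved points still satisfy (A). Step 2 gives a matrix $C_\epsilon$, analytic in $\epsilon$, with $C_0=C$ and $\det(zI-C_\epsilon+\lambda Z)=q_\epsilon$. Differentiating at $\epsilon=0$ yields
\[
g=-\tr\big(\adj(zI-C+\lambda Z)\,\dot C_0\big).
\]
This proves property 2, after taking real parts if $\F=\R$.
\end{proof}

The next lemma uses the modified Riccati operator of \cite{Sinopoli}, which is also the basis of the design in \cite{YX}.

\begin{lemma}\label{lem.ric}
Under Assumption \ref{ass.exo}, if $(R,S)$ is in general position, then $\gamma_D^\star\le r^{p/n}$.
\end{lemma}

\begin{proof}
After a real change of basis, $S$ is orthogonal. For $X\succ0$, define
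\begin{align*}
Y(X)&\doteq X-XR^\top(RXR^\top)^{-1}RX,\\
\mathcal T(X)&\doteq S\big[r^2X+(1-r^2)Y(X)\big]S^\top .
\end{align*}
Then $0\preceq Y(X)\preceq X$ and $RY(X)=0$. For $H=SXR^\top(RXR^\top)^{-1}$ and $s\doteq|1-\lambda|\le r$, expansion gives
\begin{align}
&(S-\lambda HR)X(S-\lambda HR)^*\nonumber\\
&\qquad=S\big[s^2X+(1-s^2)Y(X)\big]S^\top\preceq\mathcal T(X).\label{eq.ric}
\end{align}

For $\epsilon>0$, the map $X\mapsto(\mathcal T(X)+\epsilon I)/\tr(\mathcal T(X)+\epsilon I)$ sends the compact convex set
\[
\big\{X:\ X\succeq\tfrac{\epsilon}{1+n\epsilon}I,\ \tr X=1\big\}
\]
continuously into itself. Brouwer's theorem gives $X_\epsilon$ in this set with
\[
\mathcal T(X_\epsilon)+\epsilon I=\theta_\epsilon X_\epsilon,\qquad r^2\le\theta_\epsilon\le1+n\epsilon .
\]
By \eqref{eq.ric}, $(\gamma_D^\star)^2\le\theta_\epsilon$. Along a sequence $\epsilon\to0$, the triple $(X_\epsilon,Y(X_\epsilon),\theta_\epsilon)$ converges to some $(X,Y,\theta)$. The limit satisfies $X\ne0$, $0\preceq Y\preceq X$, $RY=0$, $\theta\ge r^2$ and
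\begin{equation}\label{eq.lim}
\theta X=S\big[r^2X+(1-r^2)Y\big]S^\top .
\end{equation}

The bracket has image $V\doteq\im X$, so $SV=V$. On $V$, the eigenvalues of $X^{-1}Y$ lie between $0$ and $1$. At least $\dim RV$ of them vanish, because $\im Y\subseteq V\cap\ker R$. Taking determinants of \eqref{eq.lim} on $V$, we obtain $\theta^{\dim V}\le r^{2\dim RV}$. General position gives $\dim RV=\min\{p,\dim V\}\ge(p/n)\dim V$. Hence $(\gamma_D^\star)^2\le\theta\le r^{2p/n}$.
\end{proof}

\end{document}
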